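# Polynomial-time failure in tabled logic programming: escaping the laxness with existential variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program may be asked to prove an atom that lists the facts of a finite structure, with variables as elements. We study the time it needs to fail on such atoms under tabled resolution, without cut, negation or early completion. If instances of earlier calls are not repeated, a homomorphism-closed class of structures has a program that fails in polynomial time exactly when the class is in P. If existential variables are forbidden, or if only variants of earlier calls are suppressed, such a class must have bounded width, whatever function symbols are used. Under either restriction, a finite constraint template is then either handled by Datalog or requires tables of size $2^{n^{\Omega(1)}}$. So eliminating existential variables can raise the cost of failure from polynomial to exponential, as it does for linear equations modulo 2. The lower bounds are unconditional, and derive from the lax naturality of resolution.

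**Keywords:** Logic programming, existential variables, lax naturality, tabling, subsumption, Datalog, bounded width.

## 1 Introduction

We begin with two programs that differ very little.

**Example 1.** Skip is the program

```
1. node([e|es], ds, bs, down)        ← node(es, [e|ds], [0|bs], down)
2. node(es, [e|ds], [0|bs], up)      ← node(es, [e|ds], [1|bs], down)
3. node(es, [e|ds], [1|bs], up)      ← node([e|es], ds, bs, up)
4. node(es, [], bs, up)              ←
5. node([eq(x,x)|es], ds, bs, down)  ← node(es, [eq(x,x)|ds], [0|bs], up)
```

**Example 2.** Cover consists of the two clauses below, followed by clauses 1–4 of Skip.

```
a. node([e|es], ds, bs, any)         ← node(es, [e|ds], [u|bs], z)
b. node([eq(x,x)|es], ds, bs, down)  ← node(es, [eq(x,x)|ds], [0|bs], z)
```

Given a list of $N$ equations, Skip walks through the binary tree of depth $N$, keeping the current branch in its third argument. It may jump over a left subtree if the equation for that level has identical sides. Further clauses may test the branch at a leaf, turning `down` into `up` if it passes. Cover replaces the jump by clauses with the *existential* variables `u` and `z`, which occur in a body but not in its head.

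The same walks succeed in both programs, since the only way out of a skipped subtree is the atom to which Skip jumps. But the programs fail differently. Suppose that every equation has identical sides and no leaf passes. Then Skip calls $2^N$ different leaves. Cover first calls a few atoms whose instances include the whole skipped subtree, so an interpreter that does not repeat instances of earlier calls stops after $O(N^2)$ calls. We ask whether a better program without existential variables could always do as well.

The question comes from the coalgebraic semantics of Komendantskaya and Power [15, 16]. They separate *theorem proving*, where the variables of a goal are universal and clauses are matched, from *problem solving*, where variables are unknowns and clauses are unified. Theorem proving is only lax natural: a substitution preserves every resolution step and may enable new ones. They associate problem solving with the saturated semantics of Bonchi and Zanasi [6]. Existential variables bring unknowns into the proof of a universal statement. Term rewriting and type inference usually forbid them, and [15] names their relation to theorem proving as an issue that semantics should explain. That paper shows how to model them. Here we measure what is lost by forbidding them.

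Our goals list the facts of a finite structure, with variables as elements, and we consider classes of structures closed under homomorphisms. Programs may use any function symbols. They are evaluated with tables, suppressing either variants of earlier calls (*variant tabling*) or all their instances (*subsumptive tabling*). The cost is the time taken on goals that are not theorems. We prove three things.

1. Under subsumptive tabling, a class has a program that fails in polynomial time if and only if it is in P. Clauses a and b are the only existential clauses needed (Theorem 2).
2. Without existential variables, or under variant tabling, a class with such a program has bounded width (Theorem 3).
3. Under either restriction, the unsatisfiable instances of a finite constraint template have such a program if they are definable in Datalog. Otherwise every program needs tables of size $2^{n^{\Omega(1)}}$ on infinitely many satisfiable instances (Theorem 4).

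Two limits should be stated at once. The upper bound in (1) concerns failure only. Our program may take exponential time to prove a theorem, although exceeding the polynomial bound already shows that the goal is one. Also, the lower bounds concern searches that discard only repeated work. They exclude cut, negation and early completion, and Section 6 shows that the last exclusion is necessary.

Programs without existential variables simulate Turing machines efficiently on ground data [25]. So the obstacle is not computing power: it is that a program cannot find two variables to be different. Afrati, Cosmadakis and Yannakakis [1] and Feder and Vardi [10] used such monotonicity to bound Datalog by monotone circuits. Exponential circuit bounds are now known for linear equations [12], with a dichotomy for Boolean templates [8]. Those bounds do not transfer directly. With function symbols there is no fixed polynomial stock of atoms to serve as gates. Identifying variables also merges table entries, and we assume nothing about the tables of theorems. Our main technical step is an entropy argument that overcomes these difficulties.

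Tekle and Liu [28] showed that subsumptive tabling can outperform variant tabling and magic sets on a given Datalog program, where all three take polynomial time. Our separation is exponential and holds against every program for the same class. For rules with existential quantifiers in their *heads*, Rudolph and Thomazo [24] captured the recursively enumerable homomorphism-closed queries, and Bourgaux et al. [7] captured the decidable ones. Universal termination of the Skolem chase leaves only Datalog [19, 7]. Those characterisations are by termination, and their input is a set of facts rather than a term that a program can traverse.

Section 2 fixes the setting. Section 3 expresses variant tabling by lax rules, and Section 4 proves a lower bound for every system of such rules. Section 5 shows how Cover escapes that bound, and Section 6 draws the consequences.

## 2 Background: theorem proving with tables

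A *program* $P$ is a finite list of definite clauses [17]. As in [15], $P\vdash G$ means that $G$ is the root of a finite tree in which each node, with its children, is a substitution instance of a clause. Equivalently, $P$ entails the universal closure of $G$.

Fix a finite relational vocabulary with arities between $1$ and $r$. A *structure* is a finite set of facts over it, and its elements are those that occur in facts.

**Definition 1.** An *instance* of size $n$ is an atom $\mathtt{query}([F_1,\dots,F_n])$, where each $F_i$ is a relation symbol applied to variables. We also regard it as the structure $\{F_1,\dots,F_n\}$. A *query* is a class $Q$ of structures such that $\mathbf A\in Q$ and a homomorphism $\mathbf A\to\mathbf B$ imply $\mathbf B\in Q$. A program $P$ *defines* $Q$ if, for every instance $G$, we have $P\vdash G$ exactly when $G\in Q$.

One may equally read the variables of an instance as constants that do not occur in $P$.

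**Definition 2.** A *$k$-strategy* from $\mathbf A$ to $\mathbf B$ is a nonempty set $\mathcal H$ of partial homomorphisms, closed under restriction, such that each member defined on fewer than $k$ elements extends within $\mathcal H$ to any further element. We write $\mathbf A\le_k\mathbf B$ if one exists. A query $Q$ has *bounded width* if, for some $k$, whenever $\mathbf A\in Q$ and $\mathbf A\le_k\mathbf B$, also $\mathbf B\in Q$.

Let $Q_{\mathbf B}$ be the query consisting of the structures with no homomorphism to $\mathbf B$. These are the unsatisfiable instances of the constraint problem with template $\mathbf B$. We use three known facts.

* **(W1)** $Q_{\mathbf B}$ has bounded width if and only if it is definable in Datalog [10, 14].
* **(W2)** Otherwise, there is $\epsilon>0$ such that, for infinitely many $a$, some $\mathbf A\in Q_{\mathbf B}$ with at most $a$ elements has $\mathbf A\le_{\lfloor\epsilon a\rfloor}\mathbf B$. This is the equivalence of bounded and sublinear width [5, 4]; see [3, Section 3.1].
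* **(W3)** For the template on $\{0,1\}$ with relations $x+y+z=0$ and $x+y+z=1$ modulo 2, $Q_{\mathbf B}$ does not have bounded width [10].

During a search for a proof of $G$, the variables of $G$ are *global* and all others are *local*. Unifiers may bind only local variables, and expressions are taken up to renaming of local variables. That is the identification made by the colimit over injections in [15, Section 5].

**Definition 3 (Variant tabling).** Starting from $G$, derive *calls* $?C$, *nodes* $(C:H\leftarrow B_1,\dots,B_m)$ and the success symbol $\Box$ by the following rules. Local variables are renamed apart before unifying, and those of the label $C$ of a node are kept apart from the rest.

* (T1) From $G$, derive $?G$.
* (T2) From $?C$, derive $(C:(H\leftarrow B_1,\dots,B_m)\theta)$, where $H\leftarrow B_1,\dots,B_m$ is a clause of $P$ and $\theta$ is the most general unifier (mgu) of $C$ and $H$.
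* (T3) From $(C:H\leftarrow B_1,\dots,B_m)$ with $m\ge1$, derive $?B_1$.
* (T4) From $(C:H\leftarrow B_1,\dots,B_m)$ and an *answer* $(B_1:D\leftarrow)$, derive $(C:(H\leftarrow B_2,\dots,B_m)\theta)$, where $\theta$ is the mgu of $B_1$ and $D$.
* (T5) From $G$ and $(G:G\leftarrow)$, derive $\Box$.

The *table* of $G$ is the set of everything derivable.

*Subsumptive tabling* changes (T3). If $B_1$ is obtained from an earlier call by substituting for local variables, no call is made, and the node takes its answers from the earlier call. The order of work now matters. We fix any fair, efficiently computable order in which the nodes that (T2) produces from one call reach (T3) in the order of their clauses. Breadth-first order will do.

Both methods are sound and complete: they derive $\Box$ exactly when $P\vdash G$ [27, 26]. We say that $P$ *fails in polynomial time* under a method if, on instances $G$ with $P\nvdash G$, the search ends in time polynomial in the size of $G$. Each table entry costs at least one step.

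If $P$ has no existential variables, no entry contains a local variable, so the two methods coincide. Every call is then an atom of the coinductive tree of [15], and has a bounded number of nodes. So lower bounds on tables also bound the number of distinct atoms in coinductive trees.

## 3 Modelling variant tabling by lax rules

An *item* is a finite term in the global variables, over any signature containing the constant $\Box$ and the symbols of instances. An *identification* is a map $\sigma$ from global variables to global variables.

**Definition 4.** A *lax rule* is a partial binary operation $\rho$ on items such that, for all items $s,t$, one of the following holds.

1. $\rho(s\sigma,t\sigma)$ is undefined for every identification $\sigma$.
2. There are a set $E$ of equations between variables of $s$ and $t$, and an item $g$ in those variables, such that $\rho(s\sigma,t\sigma)$ is defined exactly when $\sigma$ satisfies $E$, and then equals $g\sigma$.

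A *lax calculus* is a finite set of lax rules. The *search space* $S(G)$ is the least set of items containing $G$ and closed under the rules. The calculus *accepts* $G$ if $\Box\in S(G)$.

If $\rho(s,t)$ is defined, then $\rho(s,t)\sigma=\rho(s\sigma,t\sigma)$, but the right side may be defined when the left is not. This is lax naturality with respect to identifications. The definition also requires any failure of strictness to be explained by equations. It does not restrict how a rule depends on the shapes of its arguments, and the dependence need not be computable. Every item of $S(G)$ has its variables among those of $G$.

**Proposition 1.** For any program $P$, variant tabling is a lax calculus with $|P|+4$ rules, whose search spaces are the tables.

*Proof.* Number the local variables of an entry in order of first occurrence, and regard them as constants. This makes entries into items and commutes with identifications. Take one rule (T2) for each clause, and let rules with one premise ignore their second argument.

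The rules compare terms, unify terms and rearrange the results. Two terms are equal after $\sigma$ exactly when they have the same shape and $\sigma$ equates the variables in corresponding positions.

For unification, run the Martelli–Montanari algorithm [20] with global variables as constants, but put equations between global variables aside in $E$ instead of testing them. No other step depends on which global variables are equal. So if the run fails, unification fails after every $\sigma$. If it returns $\theta$, then unification after $\sigma$ succeeds exactly when $\sigma$ satisfies $E$, and its mgu is obtained by applying $\sigma$ to the terms of $\theta$. ∎

The same proof applies to SLD-resolution with leftmost selection, taking goals as items.

**Example 3.** Consider the clauses

```
p([eq(x,y)|es], l) ← p(es, [x|l])
p([eq(x,y)|es], l) ← p(es, [y|l])
```

On a list of $N$ equations, $m$ of which have different sides, they make $2^m$ calls at the last level. So identifying variables can shrink a table exponentially, even though it preserves every step. In particular, the table of the most specific instance is not a circuit of which all the other tables are parts.

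## 4 Bounding the search spaces of lax calculi

**Theorem 1.** Let $\mathbf A$ have $a$ elements and $f$ facts, let $\mathbf B$ have $b$ elements, and let $\mathbf A\le_k\mathbf B$ with $k\ge\max(3,r)$. Suppose that a lax calculus with $c$ rules accepts every instance to which $\mathbf A$ maps, and no instance that maps to $\mathbf B$. Then, for every integer $M\ge(10abc)^{100}$, there is an instance of size between $M$ and $fM^r$ that maps to $\mathbf B$ and whose search space has more than
$$M^{\lfloor k/3\rfloor/100}$$
items.

The proof has two parts. Lemmas 1 and 2 show that the items occurring robustly in small search spaces are all images of a few fixed items. The rest adapts Razborov's approximation method [21], as used in lifting theorems [11, 18, 22], with Rossman's application of Janson's inequality to sunflowers [23].

### Filling in partial vectors

A *cube* is a subset of $\{0,1\}^d$ obtained by fixing some coordinates. The next lemma is related to Shearer's inequality [9]. Its majority rule is in the spirit of the disambiguation of partial concept classes in [2]. The general bound there is quasi-polynomial, whereas we need a polynomial one.

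**Lemma 1.** For each point $\omega$ of a finite probability space, let $\mathcal S(\omega)$ be a set of at most $m$ cubes. Let $\mathcal F$ be a finite nonempty family of cubes, possibly with repetitions. Suppose that each $C\in\mathcal F$ has an event $E_C$ of probability at least $\delta>0$, and cubes $C_\omega\in\mathcal S(\omega)$ for $\omega\in E_C$, such that

* $C\subseteq C_\omega$, and
* each coordinate fixed by $C$ is fixed by $C_\omega$ with probability at least $1/3$, given $E_C$.

Then some point of $\{0,1\}^d$ lies in at least a fraction $(\delta/m)^6$ of the members of $\mathcal F$.

*Proof.* We choose a point $\xi(C)\in C$ for all members simultaneously, one coordinate at a time. Among the members that have received a given prefix of length $i-1$, prefer a value that at least as many of them fix at $i$ as fix the other value. Members that fix $i$ keep their value, and the rest receive the preferred one.

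Let $C$ be uniform in $\mathcal F$, and put $\xi=\xi(C)$. Let $\pi_i(\xi)$ be the conditional probability of the value $\xi_i$ given the prefix $\xi_1\cdots\xi_{i-1}$, and let $\ell_i=\ln(1/\pi_i(\xi))$. The entropy of $\xi$ is $\mathbb E\sum_i\ell_i$. We claim that
$$\mathbb E\sum_i\ell_i\ \le\ 2\,\mathbb E\sum_{i\text{ fixed by }C}\ell_i. \tag{1}$$

Condition on a prefix, and let $s\ge1/2$ be the probability of the preferred value. That value contributes $s\ln(1/s)$ to $\mathbb E\,\ell_i$. The other contributes $(1-s)\ln(1/(1-s))$, and arises only when $C$ fixes $i$. The second contribution is at least the first, since their difference is concave on $[1/2,1]$ and vanishes at both ends. This proves (1).

For a cube $K$, put $W_K(\xi)=\prod_{i\text{ fixed by }K}1/\pi_i(\xi)$ if $\xi\in K$, and $W_K(\xi)=0$ otherwise. Then
$$\mathbb E\,W_K(\xi)=\sum_{\xi}\ \prod_{i\text{ free in }K}\pi_i(\xi)\le1,$$
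where the sum is over the points of $K$ of positive probability. To see the inequality, sum out the coordinates from last to first. At a free coordinate the factors add up to $1$, and at a fixed coordinate there is at most one choice.

So, for independent $C$ and $\omega$, the expectation of $\sum_{K\in\mathcal S(\omega)}W_K(\xi)$ is at most $m$. For a given $C$, keep only the term $K=C_\omega$ on the event $E_C$. By Jensen's inequality, the expectation over $\omega$ is at least
$$\delta\exp\Big(\tfrac13\sum_{i\text{ fixed by }C}\ell_i\Big).$$

Averaging over $C$ and using Jensen's inequality again gives $\mathbb E\sum_{i\text{ fixed by }C}\ell_i\le3\ln(m/\delta)$. By (1), the entropy of $\xi$ is at most $6\ln(m/\delta)$. So some value of $\xi$ has probability at least $(\delta/m)^6$. ∎

### A family of instances

Fix the data of Theorem 1 and a $k$-strategy $\mathcal H$. We have $k<a$, since otherwise $\mathbf A$ would map to $\mathbf B$, and an instance listing $\mathbf A$ would be both accepted and rejected. Put
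$$w=\lfloor k/3\rfloor,\qquad \lambda=M^{1/100}\ge10abc,\qquad \Lambda=\lambda^w,\qquad p=\frac1{2b}.$$

A *vertex* is a pair $(e,i)$, with $e$ an element of $\mathbf A$ and $1\le i\le M$. We use vertices as global variables. A *switch* $j$ is a fact of $\mathbf A$ together with a choice of one vertex $(e,i)$ for each element $e$ in that fact. It determines a fact $R(v_1,\dots,v_s)$ on vertices.

For each vertex $v$ of $j$, take a *private* variable $u_{j,v}$. Both it and $v$ are said to lie *over* $v$. Let $G$ be the instance that lists $R(u_{j,v_1},\dots,u_{j,v_s})$ for all switches $j$. Its size is between $M$ and $fM^r$. From now on, the variables of items are vertices or private variables.

For a set $y$ of switches, let $\sigma_y$ send $u_{j,v}$ to $v$ whenever $j\in y$, and fix all other variables. Thus $\sigma_y\sigma_{y'}=\sigma_{y'}$ when $y\subseteq y'$. Two distinct variables are equated by $\sigma_y$ exactly when they lie over the same vertex and the switch of each private one belongs to $y$. Hence:

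> **(∗)** If some $\sigma_y$ satisfies a set $E$ of equations between variables, there is a set $U$ of switches such that $\sigma_y$ satisfies $E$ exactly when $U\subseteq y$.

A *partial copy* $\alpha$ is a partial function from the elements of $\mathbf A$ to $\{1,\dots,M\}$, regarded as a set of vertices. There are at most $(aM+1)^w\le\Lambda^{101}$ partial copies of size at most $w$. Let $y(\alpha)$ consist of the switches whose vertices all lie in $\alpha$, and write $\sigma_\alpha$ for $\sigma_{y(\alpha)}$. A total such function $x$ is a *copy*. Since $\mathbf A$ maps to $G\sigma_x$, the calculus accepts $G\sigma_x$.

A random *colouring* $\chi$ gives each vertex, independently, the value $\bot$ with probability $1/2$ and each element of $\mathbf B$ with probability $p$. Let $y(\chi)$ consist of the switches whose facts $\chi$ sends to facts of $\mathbf B$. Write $\sigma_\chi$ for $\sigma_{y(\chi)}$ and $S_\chi$ for $S(G\sigma_\chi)$.

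The instance $G\sigma_\chi$ maps to $\mathbf B$. Use $\chi$ on the facts of switches in $y(\chi)$. Every other fact has its own private variables, and can be mapped by a member of $\mathcal H$ because $k\ge r$. So $\Box\notin S_\chi$. We suppose, for a contradiction, that
$$|S_\chi|\le\Lambda\quad\text{for every }\chi. \tag{2}$$

Say that $\chi$ *respects* $\alpha$ if the partial map $e\mapsto\chi(e,\alpha(e))$ belongs to $\mathcal H$. In that case $y(\alpha)\subseteq y(\chi)$, and $\chi$ respects every subset of $\alpha$. If $|\alpha|\le w$, this event has probability at least $p^w$.

### Lifting robust items

A pair $(\alpha,t)$ is *robust* if $\alpha$ is a partial copy of size at most $w$, the item $t$ satisfies $t\sigma_\alpha=t$, and
$$\Pr[\,t\sigma_\chi\in S_\chi\mid\chi\text{ respects }\alpha\,]\ge3/4.$$
A *lift* of the pair is an item $g$ with $g\sigma_\alpha=t$.

**Lemma 2.** There is a set $L$ of at most $\Lambda^{15}$ items that contains a lift of every robust pair.

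*Proof.* We first show that, in any finite nonempty family of robust pairs, at least a fraction $\Lambda^{-12}$ have a common lift.

The *skeleton* of an item is obtained by replacing every variable by the vertex over which it lies. Take one coordinate for each skeleton in the family. Take another for each pair $(q,u)$, where $q$ is a position in an item of the family and $u$ is a private variable. Whenever $t\sigma_y=t$, define a cube $[t,y]$ as follows.

* The coordinate of a skeleton is $1$ if it is the skeleton of $t$, and $0$ otherwise.
* The coordinate $(q,u_{j,v})$ is free if $t$ has $v$ at $q$ and $j\in y$. Otherwise it is $1$ if $t$ has $u_{j,v}$ at $q$, and $0$ if not.

Let $\mathcal S(\chi)=\{[t',y(\chi)]:t'\in S_\chi\}$. For a pair $(\alpha,t)$ in the family, put $C=[t,y(\alpha)]$. Let $E_C$ be the event that $\chi$ respects $\alpha$ and $t\sigma_\chi\in S_\chi$. Its probability is at least $\frac34p^w\ge1/\Lambda$. On $E_C$, put $C_\chi=[t\sigma_\chi,y(\chi)]$.

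The cubes $C$ and $C_\chi$ agree on skeleton coordinates. At $(q,u_{j,v})$ there are three cases.

1. If $t$ has no variable over $v$ at $q$, both cubes fix the value $0$.
2. Suppose $t$ has $v$ at $q$. If $j\in y(\alpha)$, both leave the coordinate free. Otherwise $C$ fixes $0$, while $C_\chi$ fixes $0$ if $j\notin y(\chi)$ and leaves it free if $j\in y(\chi)$.
3. Suppose $t$ has $u_{j',v}$ at $q$, so that $j'\notin y(\alpha)$. If $j'\notin y(\chi)$, both fix the same value. If $j'\in y(\chi)$, then either $C_\chi$ leaves the coordinate free, or $j\ne j'$ and both fix $0$.

So $C\subseteq C_\chi$. Moreover, each coordinate fixed by $C$ is fixed by $C_\chi$ either always, or whenever one particular switch outside $y(\alpha)$ is also outside $y(\chi)$.

Such a switch has a vertex outside $\alpha$. That vertex receives $\bot$ with probability $1/2$, independently of whether $\chi$ respects $\alpha$. Given $E_C$, it therefore receives $\bot$ with probability at least $1-\frac{1/2}{3/4}=\frac13$, and then the switch is outside $y(\chi)$. By (2) and Lemma 1, at least a fraction $\Lambda^{-12}$ of the cubes $C$ share a point.

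The corresponding items have one skeleton. Suppose one of them has $u_{j,v}$ at $q$. Then the shared point has $1$ at $(q,u_{j,v})$. So every other corresponding pair $(\alpha,t)$ either has $u_{j,v}$ at $q$, or has $v$ there with $j\in y(\alpha)$. Putting all these private variables into the skeleton therefore gives a well-defined common lift.

Distinct pairs with the same $\alpha$ have no common lift. So each $\alpha$ occurs in at most $\Lambda^{12}$ robust pairs, and there are at most $\Lambda^{113}$ in all. Repeatedly choose a lift of a fraction $\Lambda^{-12}$ of the pairs not yet lifted. This ends after at most $1+113\Lambda^{12}\ln\Lambda\le\Lambda^{15}$ choices, since $\Lambda\ge10$. ∎

### Shrinking partial copies

Let $F$ be a nonempty family of $\ell$-element sets, and let a random set $W$ contain each element independently with probability $p$. Put $\mu=|F|p^\ell$. Let $\Delta$ be the sum of $p^{|Z\cup Z'|}$ over ordered pairs of intersecting members, including equal ones. Janson's inequality [13, Theorem 2.14] says that $W$ contains no member with probability at most $\exp(-\mu^2/(2\Delta))$.

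Suppose that every nonempty set $T$ lies in at most $\kappa^{-|T|}|F|$ members, where $1\le\ell\le\kappa p$. Summing over $Z$ and $T=Z\cap Z'$ gives
$$\Delta\le\mu^2\Big(\big(1+\tfrac1{\kappa p}\big)^\ell-1\Big)\le\frac{2\ell\mu^2}{\kappa p}.$$
Hence
$$\Pr[W\text{ contains no member of }F]\le\exp\big(-\kappa p/(4\ell)\big). \tag{3}$$

Given a set $Y$ of colourings, say that $\alpha$ *forces* an item $g$ if $g\sigma_\chi\in S_\chi$ for every $\chi\in Y$ that respects $\alpha$. Call a copy *bad for $g$* if some subset of size at most $3w$ forces $g$, but no subset of size at most $w$ does.

**Lemma 3.** For any set $\Gamma$ of at most $\Lambda^{31}$ items, there is a set $Y$ with $\Pr[\chi\notin Y]\le p^w/4$ such that, for each $g\in\Gamma$, at most a fraction $\Lambda^{-47}$ of copies are bad for $g$.

*Proof.* Start with all colourings in $Y$. Suppose that more than a fraction $\Lambda^{-47}$ of copies are bad for some $g\in\Gamma$. In each of them, choose a subset $\gamma$ of size at most $3w$ that forces $g$. These subsets have at most $(a+1)^{3w}\le\Lambda^3$ domains. So, for some domain $J$, the set $F$ of chosen subsets with that domain satisfies
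$$|F|>\Lambda^{-50}M^{|J|}=M^{|J|-w/2}.$$

Put $\kappa=M^{1/2}$ and $F_\alpha=\{\gamma\in F:\alpha\subseteq\gamma\}$. Choose $\alpha$ maximal under inclusion with $|F_\alpha|\ge\kappa^{-|\alpha|}|F|$; the empty set satisfies the inequality. Since $|F_\alpha|\le M^{|J|-|\alpha|}$, we have $|\alpha|<w$.

As $\alpha$ lies in a bad copy, it does not force $g$. So $\ell=|J|-|\alpha|\ge1$. By maximality, and since $\ell\le a\le\kappa p$, the family $\{\gamma\setminus\alpha:\gamma\in F_\alpha\}$ satisfies the hypothesis of (3).

Condition on any values of $\chi$ on $\alpha$ for which $\chi$ respects $\alpha$. Since $|J|\le k$, the resulting member of $\mathcal H$ extends to some $h\in\mathcal H$ with domain $J$. Apply (3) to
$$W=\{(e,i):e\in J\setminus\operatorname{dom}\alpha,\ \chi(e,i)=h(e)\}.$$
If $W$ contains $\gamma\setminus\alpha$, then $\chi$ respects $\gamma$. So the colourings that respect $\alpha$ but no member of $F_\alpha$ have probability at most
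$$\exp\big(-\lambda^{50}/(8ab)\big)\le\exp(-\lambda^{49})\le\Lambda^{-133},$$
where the last step uses $w\le\lambda$ and $\lambda\ge10$. Remove these colourings from $Y$. Now $\alpha$ forces $g$.

Forcing persists when $Y$ shrinks, so no pair $(\alpha,g)$ is treated twice. The process therefore stops after at most $\Lambda^{101}\Lambda^{31}$ rounds. It removes probability at most $1/\Lambda\le p^w/4$. ∎

### Proof of Theorem 1

Take $L$ from Lemma 2. A *step* is a triple $(\rho,g_1,g_2)$, with $\rho$ a rule and $g_1,g_2\in L$, such that $\rho(g_1\sigma_y,g_2\sigma_y)$ is defined for some $y$. There are at most $c\Lambda^{30}\le\Lambda^{31}$ steps.

By Definition 4 and (∗), each step has a *conclusion* $g'$ and a set $U$ of switches such that $\rho(g_1\sigma_y,g_2\sigma_y)$ is defined exactly when $U\subseteq y$, and then equals $g'\sigma_y$. Its *support* is the set of vertices of switches in $U$.

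Apply Lemma 3 to the set of conclusions. Since $\Pr[\chi\notin Y]\le p^w/4$, we have:

> **(∗∗)** If $|\alpha|\le w$ and $\alpha$ forces $g$, then $(\alpha,g\sigma_\alpha)$ is robust.

A given set of more than $w$ vertices lies in at most a fraction $M^{-w}=\Lambda^{-100}$ of copies. Since $\Lambda^{31}(\Lambda^{-100}+\Lambda^{-47})<1$, some copy $x$ contains no support of size greater than $w$ and is bad for no conclusion.

We prove by induction on derivations that every $t\in S(G\sigma_x)$ has the form $g\sigma_x$, where $g\in L$ is forced by a subset of $x$ of size at most $w$.

The empty partial copy forces $G$. So $(\varnothing,G)$ is robust, and its only lift, $G$, lies in $L$. This is the base case.

Suppose $t=\rho(g_1\sigma_x,g_2\sigma_x)$, where $g_i\in L$ is forced by $\alpha_i\subseteq x$ and $|\alpha_i|\le w$. Then $(\rho,g_1,g_2)$ is a step, with conclusion $g'$, and $t=g'\sigma_x$. Its support $\alpha_0$ lies in $x$, so $|\alpha_0|\le w$.

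If $\chi\in Y$ respects $\alpha_0\cup\alpha_1\cup\alpha_2$, then both premises $g_i\sigma_\chi$ lie in $S_\chi$, and $U\subseteq y(\chi)$. Hence $g'\sigma_\chi\in S_\chi$. So a subset of $x$ of size at most $3w$ forces $g'$. As $x$ is not bad for $g'$, some $\alpha\subseteq x$ of size at most $w$ does so too.

By (∗∗), there is $g\in L$ with $g\sigma_\alpha=g'\sigma_\alpha$. Then $g\sigma_y=g'\sigma_y$ for every $y\supseteq y(\alpha)$. So $g\sigma_x=t$ and $\alpha$ forces $g$, completing the induction.

Finally, $\Box\in S(G\sigma_x)$. So a partial copy of size at most $w$ forces $\Box$. By (∗∗), $\Box\in S_\chi$ for some $\chi$, which is impossible. Thus (2) is false. ∎

## 5 Capturing polynomial time with existential variables

Subsumptive tabling is not lax. Identifying two global variables can enable a general call, and that call can suppress calls that were made before the identification. Cover exploits this.

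The logic of the construction is to check every coarsening of the input, which is harmless for a homomorphism-closed class. That idea is also used by Bourgaux et al. [7]. The point here is that existential variables confine a failing search to a single coarsening.

**Theorem 2.** A query $Q$ is defined by a program that fails in polynomial time under subsumptive tabling if and only if $Q$ is decidable in polynomial time. The program can be chosen with at most one atom in each body, and with clauses a and b of Cover as its only existential clauses.

*Proof.* Given such a program, run the search up to its polynomial bound. Reject if it has ended without $\Box$, and accept otherwise. This decides $Q$.

Conversely, let $Q$ be decidable in polynomial time. We add two groups of clauses to Cover. The first reads the instance. It has a clause and a constant `cR` for each relation symbol `R`.

```
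query(l)                       ← scan(l, [], [])
scan([R(x1,...,xs)|l], rs, o)  ← scan(l, [cR|rs], [x1,...,xs|o])
scan([], rs, o)                ← pairs(o, o, o, [], rs)
pairs([x|u], [y|v], o, es, rs) ← pairs([x|u], v, o, [eq(x,y)|es], rs)
pairs([x|u], [], o, es, rs)    ← pairs(u, o, o, es, rs)
pairs([], v, o, es, rs)        ← node(es, [], rs, down)
```

From an instance $G$ of size $n$, these clauses lead deterministically to
$$\mathtt{node}([e_1,\dots,e_N],[\,],rs,\mathtt{down}).$$
Here $rs$ is the ground list of relation symbols, and there is one equation $e_j$ for each ordered pair of argument places. So $N\le(rn)^2$. Define $s\in\{0,1\}^N$ by putting $s_j=1$ exactly when the sides of $e_j$ are identical.

For $t\in\{0,1\}^N$, form a structure $I(t)$ by giving every argument place its own element, then identifying the $j$-th pair whenever $t_j=1$. Then $I(s)$ is isomorphic to $G$. Also, $I(s)$ maps to $I(t)$ whenever $s\le t$ coordinatewise.

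A deterministic Turing machine can decide $I(t)\in Q$ in polynomial time from the list $[t_N,\dots,t_1\mid rs]$. Write its configurations as terms $q(\mathit{left},\mathit{right})$. Write its transitions as rewrite rules `c → c'`, with no new variables on the right and with at most one rule applying to each configuration. The second group of clauses is

```
node([], ds, bs, down)        ← node([], ds, bs, start([], bs))
node([], ds, bs, c)           ← node([], ds, bs, c')    for each rule c → c'
node([], ds, bs, accept(u,v)) ← node([], ds, bs, up)
```

For a sequence $t$ of $j$ terms, abbreviate
$$\langle t;c\rangle=\mathtt{node}([e_{j+1},\dots,e_N],\,[e_j,\dots,e_1],\,[t_j,\dots,t_1\mid rs],\,c).$$

*Suppose $G\in Q$.* We show that, for every bit string $t\ge s_1\cdots s_j$ of length $j$, a chain of clause instances leads from $\langle t;\mathtt{down}\rangle$ to $\langle t;\mathtt{up}\rangle$. Use downward induction on $j$.

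If $j=N$, then $I(t)\in Q$, so the machine accepts. If $j<N$, first reach $\langle t0;\mathtt{up}\rangle$. When $s_{j+1}=1$, use clause b with `z` instantiated to `up`. Otherwise use clause 1 and the induction hypothesis. Then use clause 2, the induction hypothesis for $t1$, and clause 3.

Taking $j=0$ and ending with clause 4 proves $G$.

*Suppose $G\notin Q$.* We claim that every call to `node` made by subsumptive tabling is one of

* $T_j=\langle s_1\cdots s_j;\mathtt{down}\rangle$, for $0\le j\le N$;
* $K_{j,i}=\langle s_1\cdots s_{j-1}\,0\,u_1\cdots u_i;\,z\rangle$, for $s_j=1$ and $0\le i\le N-j$, where $u_1,\dots,u_i,z$ are distinct local variables;
* $\langle s;c\rangle$, for a configuration $c$ in the rejecting run on $s$.

We also claim that $K_{j,i}$, for $i>0$, is first called from $K_{j,i-1}$. Both claims follow by induction along the search, on examining the clauses that apply to each call.

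From $T_j$ with $j<N$ and $s_{j+1}=0$, only clause 1 applies, since global variables cannot be bound. It gives $T_{j+1}$. If instead $s_{j+1}=1$, clause b gives $K_{j+1,0}$. Clause 1 then gives an instance of that call, which is suppressed. From $T_N$, the search follows the rejecting run.

From $K_{j,i}$, the possibilities are these.

* If $j+i<N$, clause a gives $K_{j,i+1}$. Clauses b and 1 come later and can give only instances of it.
* If $j+i=N$, the machine clauses give instances of $K_{j,i}$ itself.
* Clause 2 gives $T_j$ if $i=0$, and an instance of $K_{j,i}$ if $i>0$.
* Clause 3 does not apply if $i=0$. If $i>0$, it gives an instance of the earlier call $K_{j,i-1}$.

This proves the claims. Clause 4, the only clause with an empty body, applies to none of these calls. So no answer is produced. The search ends after polynomially many calls, each of polynomial size, and completeness shows that $G$ is not a theorem. ∎

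**Example 4.** Use Skip in place of Cover. The proof for $G\in Q$ used clause b only through its instance, clause 5, so it still applies. Every clause of Skip is an instance of a clause of Cover, so no new theorem appears. Thus $Q$ is also defined by a program without existential variables. The difference lies entirely in the cost.

## 6 Separating existential from non-existential programs

**Theorem 3.** Suppose that a query $Q$ is defined by a program that fails in polynomial time under variant tabling. Then $Q$ has bounded width. The same holds under subsumptive tabling if the program has no existential variables.

*Proof.* The second statement reduces to the first, as the two methods then coincide. Let the tables of non-theorems have size $O(n^d)$, with $d$ an integer, and put $k=300(rd+1)$.

Suppose that $\mathbf A\in Q$, $\mathbf B\notin Q$ and $\mathbf A\le_k\mathbf B$. Since $Q$ is closed under homomorphisms, Proposition 1 and Theorem 1 apply. For all large $M$, they give a non-theorem of size $O(M^r)$ whose table has more than $M^{rd+1}$ entries. This contradicts the bound $O(M^{rd})$. ∎

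For constraint problems, this becomes a dichotomy.

**Theorem 4.** For every finite template $\mathbf B$, exactly one of the following holds.

1. $Q_{\mathbf B}$ is definable in Datalog. It is then defined by a program without existential variables whose tabled search ends in polynomial time on every instance.
2. Every program defining $Q_{\mathbf B}$ has, under variant tabling, tables with at least $2^{n^{1/(103r)}}$ entries on satisfiable instances of arbitrarily large size $n$. For programs without existential variables, the same holds under subsumptive tabling.

*Proof.* Suppose a Datalog program defines $Q_{\mathbf B}$. Give each intensional predicate two more arguments: the input list $l$, and the list $o$ of its variable occurrences, collected as by `scan`. Replace each extensional atom by a call to the usual membership program on $l$.

For a rule with head $H(\bar x)$ and further variables $y_1,\dots,y_t$, take new predicates $p_0,\dots,p_t$ and the following clauses, for $1\le i\le t$:
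$$\begin{aligned}
H(\bar x,l,o)&\leftarrow p_0(\bar x,o,l,o)\\
p_{i-1}(\bar x,y_1,\dots,y_{i-1},[y_i|v],l,o)&\leftarrow p_i(\bar x,y_1,\dots,y_i,o,l,o)\\
p_{i-1}(\bar x,y_1,\dots,y_{i-1},[y|v],l,o)&\leftarrow p_{i-1}(\bar x,y_1,\dots,y_{i-1},v,l,o)\\
p_t(\bar x,y_1,\dots,y_t,v,l,o)&\leftarrow\text{the translated body.}
\end{aligned}$$

These clauses try every element for each $y_i$, and have no existential variables. After the initial scan, each argument of a call is an element, a fact on elements, or a suffix of $l$ or $o$. So there are polynomially many calls, of polynomial size. Thus (1) holds and (2) does not.

Otherwise, take $\mathbf A$ and $k=\lfloor\epsilon a\rfloor$ from (W1) and (W2). Given a program $P$ defining $Q_{\mathbf B}$, apply Theorem 1 with $c=|P|+4$ and $M=(10abc)^{100}$. For large $a$, it gives a satisfiable instance of size $n$, with $M\le n\le a^{102r}$, whose table has more than $2^{\lfloor k/3\rfloor}$ entries. This exceeds $2^{n^{1/(103r)}}$ for large $a$. ∎

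**Corollary 1.** There is a program with two existential clauses that fails in polynomial time under subsumptive tabling, with the following property. Every program without existential variables that proves the same instances needs $2^{n^{\Omega(1)}}$ table entries on infinitely many non-theorems, and has $2^{n^{\Omega(1)}}$ distinct atoms in their coinductive trees.

*Proof.* Take the unsolvable systems of linear equations modulo 2 with three variables in each equation. Gaussian elimination and Theorem 2 give the program. Facts (W1) and (W3), with Theorem 4, give the lower bound. ∎

Some interpreters use *early completion*: they abandon the remaining clauses for a ground call once it has succeeded. This is another way to escape laxness, and it must be excluded from Theorems 3 and 4.

**Example 5.** Let `all([],bs)` run the machine of Theorem 2, and consider

```
all([e|es], bs)        ← left(e, es, bs), all(es, [1|bs])
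left(eq(x,x), es, bs)  ←
left(e, es, bs)        ← all(es, [0|bs])
```

If a call to `left` is abandoned as soon as its first clause succeeds, a failing search follows only the branch $s$.

For programs with at most one atom in each body, however, the success of any call makes the goal succeed. So early completion never acts on a non-theorem. The program of Theorem 2 has this form, and among such programs Corollary 1 holds with early completion too.

## 7 Conclusions

Komendantskaya and Power [15] identified laxness as the mark of theorem proving in logic programming, and existential variables as its boundary with problem solving. For the cost of failure under tabling, both observations have exact consequences.

A search by lax rules can fail in polynomial time only on queries of bounded width, however it uses function symbols. For finite constraint templates it achieves nothing beyond Datalog. Treating existential variables up to renaming keeps the search lax, and so keeps that limit. Treating them up to instantiation removes the limit: two fixed clauses then give polynomial-time failure for every homomorphism-closed class in P.

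We have not determined which queries have a single program whose subsumptive search takes polynomial time on theorems as well as non-theorems. That class contains Datalog. By Theorem 3, any member of unbounded width would need both existential variables and subsumption.
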